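# A Noise Floor for Sharpness-Aware Minimization in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-level Differentially Private Federated Learning (DPFL) protects participants by clipping their updates and adding Gaussian noise. DP-FedSAM (Shi et al., CVPR 2023) trains locally with Sharpness-Aware Minimization (SAM) and accounts for privacy by composition over rounds. For DP-FedAvg on smooth, strongly convex losses, composition is very pessimistic: with $M$ clients, noise $O(1/M)$ per round protects the final model however long training runs. We prove that the worst-case noise DP-FedSAM needs for such a guarantee is
$$\Theta\Big(\rho\sqrt{\eta KL/\log M}\Big).$$
Here $\rho$ is the SAM radius, $\eta$ the learning rate, $K$ the number of local steps and $L$ the smoothness. The result holds for large $M$, any fixed condition number at least $6$, full participation, exact local gradients and $\eta KL$ below an absolute constant. The clipping threshold lies between $\eta KL\rho$ and $\sqrt M\,\eta KL\rho$, and the upper bound assumes that the model is kept in a domain where clipping is inactive. The lower bound also holds without projection. It comes from strongly convex clients for which the final model of DP-FedSAM almost attains the composition bound, over exponentially many rounds, while the final model of DP-FedAvg stays private.

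## 1. Introduction

Federated Learning (FL) trains one model on data held by many clients, and that model can reveal who took part. Client-level DPFL [2] limits this leakage by clipping and perturbing the local updates, at a considerable cost in accuracy. To reduce the cost, Shi et al. [1] replace local gradient descent by SAM [3]. They bound the privacy loss of the resulting method, DP-FedSAM, by composition over $T$ rounds [1, Theorem 2]. They also argue from a sensitivity estimate that it protects privacy better than DP-FedAvg [1, Remark 1].

**Motivation.** Composition pays for releasing every intermediate model. When only the last one is released, noisy gradient descent on smooth, strongly convex losses has a privacy loss that stays bounded as $T\to\infty$ [6–9]. The reason is stability: old updates are forgotten. If SAM makes local training more stable, the accountant of [1] should admit at least the same improvement. This leads to our question: *how far can the privacy guarantee of DP-FedSAM be improved when the losses are well conditioned and only the final model is published?*

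The answer is governed by one number. Let $h=\eta KL$, let $s$ be the standard deviation of the noise in the aggregated update, and put $E=h\rho^2/s^2$. Under the conditions in the abstract, the final model of DP-FedAvg remembers about $1/h$ rounds. The final model of DP-FedSAM can remember $e^{\Theta(E)}/h$ rounds. A number of rounds polynomial in $M$ is enough to expose a client, so the critical level is $E\asymp\log M$.

| Method | Smooth losses | Noise that protects every horizon, as a function of $M$ |
|---|---|---|
| Noisy gradient descent [6, 9], DP-FedAvg | strongly convex | $O(1/M)$ |
| Noisy gradient descent [8, 9] | convex, bounded domain | $\Theta(1/\sqrt M)$ |
| DP-FedSAM (Theorem 3) | strongly convex | $\Theta(1/\sqrt{\log M})$ |

**Contribution.** We prove three results, all for exact local gradients.

**(i)** For small $h$, large $E$, $C\ge h\rho$ and enough clients, we construct losses of condition number $6$ on which composition is tight for the final model. Under full participation the whole Gaussian trade-off curve is attained, up to a factor $1-\gamma$ in its parameter and an additive error $e^{-cE}$, for any $T\le e^{cE}/h$. A version holds with client sampling.

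**(ii)** With full participation and inactive clipping, we show that the exponent $E$ is optimal up to a factor $O(\log 7\kappa)$, where $\kappa$ is the condition number.

**(iii)** Under the conditions in the abstract, we locate the noise threshold up to constants. Above it, the privacy loss tends to zero with $M$, uniformly in $T$. Below it, a client can be identified at some horizon with error at most $1/M$.

## 2. Related work

**Final-model privacy.** Feldman et al. [5] introduced privacy amplification by iteration. Bounds that do not grow with $T$ are known for strongly convex losses [6, 7], for convex losses on bounded domains [8], and under weaker regularity on bounded domains [10]. Bok et al. [9] give the exact trade-off curve for strongly convex gradient descent. Sun et al. [11] study the question for FedAvg and FedProx. Our upper bound combines the shifting method of [5, 8, 9] with amplification by mixing [12].

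**Sharpness-Aware Minimization (SAM).** SAM [3] was brought to FL in [4]. Si and Yun [13] show that stochastic SAM with a constant radius need not reach an optimum. Schliserman et al. [14] show that SAM can generalize poorly on smooth convex losses. Neither work concerns privacy.

The closest results are the examples in which composition is tight for the last iterate of DP-SGD. Annamalai [15] designs a non-convex loss with a discontinuous gradient that accumulates the likelihood ratio inside the model. Steinke et al. [16] use an unrestricted regularizer to store the history in geometrically growing coordinates. We borrow their idea of letting the training dynamics compute the attacker's statistic. In our example every loss is smooth and strongly convex, the dimension is logarithmic in $T$, and with high probability the model stays in a ball of radius less than $\rho$. We also prove a matching upper bound. We know of no earlier final-model bound specific to SAM.

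Two ingredients are classical. Long self-avoiding curves on flat tori come from analog coding [17, 18]. A symmetrized product of positive definite matrices can be singular once their condition numbers reach $3+2\sqrt2$ [19].

## 3. Preliminary

### 3.1 Federated Learning

A *federation* is a list of losses $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$. One local SAM step is
$$w\mapsto w-\eta\,\nabla f\Big(w+\rho\frac{\nabla f(w)}{\|\nabla f(w)\|}\Big),\qquad \text{with } 0/0=0 .$$
Let $\Lambda_f(w)$ be the result of $K$ such steps, and let $\Delta_f(w)=\Lambda_f(w)-w$.

In round $t$ the server draws a fresh uniform set $\mathcal I_t$ of $m=qM$ clients and computes
$$w^{t+1}=\Pi_{\mathcal W}\Big(w^t+\frac1m\sum_{i\in\mathcal I_t}\mathrm{clip}_C\,\Delta_{f_i}(w^t)+s\,\xi^t\Big),\qquad s=\frac{\sigma C}{m}. \tag{1}$$
Here $\mathrm{clip}_C\,x=x\min(1,C/\|x\|)$, the $\xi^t$ are independent $\mathcal N(0,I_d)$ vectors, and $w^0\in\mathcal W$ is fixed. The map $\Pi_{\mathcal W}$ projects onto a closed convex set $\mathcal W$.

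For $\mathcal W=\mathbb R^d$, (1) is DP-FedSAM [1, Algorithm 1] with exact local gradients. Setting $\rho=0$ gives DP-FedAvg. Throughout,
$$h=\eta KL,\qquad E=\frac{h\rho^2}{s^2},\qquad \Gamma=\frac{C}{h\rho}.$$

### 3.2 Differential Privacy

**Definition 1** (Client-level DP). Two federations are *adjacent* if they differ in one loss. The final model is $(\epsilon,\delta)$-DP if $\Pr(w^T\in O)\le e^\epsilon\Pr'(w^T\in O)+\delta$ for all adjacent federations and all events $O$.

**Definition 2** (Gaussian DP [20]). Let $\Phi$ be the standard normal distribution function and $G_u(\alpha)=\Phi(\Phi^{-1}(\alpha)+u)$. Two laws are *$u$-close* if every test of level $\alpha$ under one has power at most $G_u(\alpha)$ under the other.

For $q=1$, composition shows that the transcripts $(w^1,\dots,w^T)$ of adjacent federations are $2\sqrt T/\sigma$-close. If a client's update is replaced by zero, as in [1, Lemma 1], they are $\sqrt T/\sigma$-close. At $q=1$, the Rényi accountant of [1, Theorem 2] is that of the latter Gaussian pair.

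## 4. Methodology

This section describes the example informally. Appendix A.4 gives the exact construction.

**Removing the contraction.** SAM reads a loss in two places. Suppose the Hessian is $A'$ at the model and $A$ at the perturbed point. When the gradient is small compared with $L\rho$, the response of the update to the model, in directions orthogonal to the gradient, is dominated by $AA'$. We use two client types, with $(A,A')=(A_+,A_-)$ and $(A_-,A_+)$, where
$$A_\pm=\begin{pmatrix}1&\pm1\\ \pm1&3\end{pmatrix},\qquad \tfrac12(A_+A_-+A_-A_+)=\begin{pmatrix}0&0\\0&8\end{pmatrix}.$$
Both matrices have condition number $3+2\sqrt2<6$. After averaging, the first block has no restoring force. Small non-quadratic terms then decide how it moves.

**Storing a long sum.** The first block has coordinates $(x,z)$. We hold $x$ near a closed curve on the unit sphere whose length is exponential in the dimension. If $\theta$ is the position along the curve, the two client types produce the motion $\dot\theta=z$, $\dot z=-\gamma z$. This motion conserves $\theta+z/\gamma$, so that quantity adds up all outside inputs. The target client pushes $z$ up or down.

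> **Algorithm 1: Final-model test.**
> **Input:** the model $w^T$, a scale $r$ and a threshold.
> 1. Read the coordinates $(x,z)$ of $w^T/r$.
> 2. Find the parameter $\hat\theta$ of the point of the curve nearest to $x$.
> 3. Compare $\hat S=\hat\theta+z/\gamma$ with the threshold.

**Controlling the errors.** The clients produce this motion only approximately, and the error in one round can far exceed the target's contribution. We therefore make their updates exactly symmetric along the curve. In a moving frame, $\hat S$ then has almost the same derivative with respect to the input of every round. Gaussian isoperimetry turns this estimate into a bound on the whole trade-off curve.

## 5. Theoretical Analysis

We state the results here and prove them in Appendix A. The upper bounds use two assumptions, imposed on both adjacent federations.

**Assumption 1** (Smoothness and strong convexity). Each $f_i$ is $L$-smooth and $(L/\kappa)$-strongly convex on $\mathbb R^d$.

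**Assumption 2** (Inactive clipping). $\|\Delta_{f_i}(w)\|\le C$ for all $i$ and all $w\in\mathcal W$.

Assumption 2 plays the role of the Lipschitz assumption in [5, 8].

### 5.1 Sensitivity Analysis

What the final model remembers depends on the sensitivity of local training to its starting point.

**Lemma 1.** Let $h\le1$, let $f$ satisfy Assumption 1, and let $D=\|w-w'\|$. Then
$$\|\Lambda_f(w)-\Lambda_f(w')\|\le\min\Big\{\Big(1-\frac h{2\kappa}\Big)D+2h\rho,\ \sqrt{D^2+4h\rho^2}\Big\}.$$

**Remark 1.** For $\rho=0$ local training is a contraction. For $\rho>0$ the lemma gives contraction only at distances above $4\kappa\rho$. Theorem 1 of [1] compares runs from the same starting point, so it does not address this effect.

### 5.2 Privacy Analysis

We first bound the number of rounds that need to be accounted for.

**Theorem 1** (Upper bound). Let $q=1$ and $h\le1$, and let Assumptions 1 and 2 hold.

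(a) Let $\rho>0$ and $\beta\in(0,1)$, and put
$$T_\beta=\Big(\Big\lceil\frac{2\kappa}h\log(4+4\Gamma)\Big\rceil+\Big\lceil\frac{35\kappa^2}h\Big\rceil\Big)\Big\lceil2(7\kappa)^{25E}\log\frac1\beta\Big\rceil .$$
For all $T$, all adjacent federations and all events $O$,
$$\Pr(w^T\in O)\le G_u\big(\Pr{}'(w^T\in O)\big)+\beta,\qquad u=\frac{2\sqrt{\min(T,T_\beta)}}{\sigma}.$$

(b) If $\rho=0$, the final models are $4\sqrt{\lceil2\kappa/h\rceil}/\sigma$-close for every $T$.

Part (b) is the known phenomenon of [6, 9], included for comparison. The next theorem shows that the exponential in (a) is necessary.

**Theorem 2** (Composition is tight). For every $\gamma\in(0,\frac14]$ there is $c>0$ with the following property. Suppose that $\rho>0$ and
$$h\le c,\qquad 1\le\Gamma\le cm,\qquad E\ge1/c,\qquad T\le e^{cE}/h, \tag{2}$$
and put $\beta=e^{-cE}$. Then there are a dimension $d=O(\log(2+hT))$, a ball $\mathbb B\ni w^0$ of radius less than $\rho$, and adjacent federations $\mathcal D_\pm$ that satisfy Assumption 1 with $\kappa=6$ and Assumption 2 on $\mathbb B$. For every closed convex $\mathcal W\supseteq\mathbb B$, including $\mathbb R^d$, the following hold.

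(a) Let $q=1$. For each $\alpha\in(0,1)$ there is an event $O$ with
$$\Pr\nolimits_-(w^T\in O)\le\alpha+\beta,\qquad \Pr\nolimits_+(w^T\in O)\ge G_{(1-\gamma)2\sqrt T/\sigma}(\alpha)-\beta .$$
If the differing client in $\mathcal D_-$ sends the zero update instead, the same holds with $\sqrt T$ in place of $2\sqrt T$.

(b) For any $q$, a test that sees only $w^T$ errs under either federation with probability at most
$$\Phi\big(-(1-\gamma)q\sqrt T/\sigma\big)+\beta+4Te^{-cm}+e^{-cqT}.$$

(c) Let $q=1$ and run DP-FedAvg on the same federations. The laws of its two final models are within total variation $\beta$ of two laws that are $4\sqrt{\lceil12/h\rceil}/\sigma$-close.

**Remark 2.** In the range (2), part (a) shows that strong convexity and hidden intermediate models allow essentially no improvement of the Gaussian guarantee behind [1, Theorem 2]. By part (c), SAM is the cause: on the same losses, it makes the privacy parameter worse by a factor of order at least $\sqrt{hT}$, up to the errors $\beta$. So the comparison in [1, Remark 1] fails as a general statement about final models.

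**Remark 3.** The schedule $\eta=1/(L\sqrt{KT})$, $\rho=1/\sqrt T$ of [1] satisfies (2) for fixed $K,C,\sigma$ once $T$, and then $m$, are large. The bounded-gradient assumption of [1] can also be met. Replace each loss $f$ by $\inf_y\{f(y)+B_0\|\cdot-y\|\}$. This function is convex, $L$-smooth and $B_0$-Lipschitz, and it equals $f$ wherever $\|\nabla f\|\le B_0$. The proofs of (a) and (b) use gradients only in a bounded set, so they remain valid for large $B_0$.

### 5.3 Noise Analysis

The two bounds meet at the following threshold.

**Theorem 3** (Noise floor). There is an absolute constant $c_0>0$ such that the following holds. Let $q=1$, $\kappa\ge6$, $h\le c_0$, $1\le\Gamma\le\sqrt M$ and $M\ge M_0(\kappa)$. Consider all federations and domains, in all dimensions, that satisfy Assumptions 1 and 2.

(a) If $s\ge8\rho\sqrt{h\log(7\kappa)/\log M}$, the final model of DP-FedSAM is $(M^{-1/4},M^{-10})$-DP for every $T$.

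(b) If $0<s\le c_0\rho\sqrt{h/\log M}$, there are $T\le M^2/h$ and adjacent federations in dimension $O(\log M)$ whose final models can be told apart with both error probabilities at most $1/M$. Hence $(\epsilon,\frac12)$-DP fails for all $\epsilon<\log(M/2-1)$.

**Corollary 1** (Finite horizons). In the same setting, fix $\kappa$, $\epsilon>0$ and $\delta\in(0,1)$, and let $M$ be large. The noise that is necessary and sufficient for each of $w^1,\dots,w^T$, released alone, to be $(\epsilon,\delta)$-DP is
$$\Theta\Big(\min\Big\{\frac{C\sqrt T}{M},\ \rho\sqrt{\frac h{\log M}}\Big\}\Big),$$
with constants depending only on $\kappa,\epsilon,\delta$.

**Remark 4.** By Theorem 1(b), DP-FedAvg needs only $s=O(C/(M\sqrt h))$ at every horizon. For fixed $\Gamma$, the floor of DP-FedSAM is higher by a factor of order $M/\sqrt{\log M}$.

## 6. Discussion

The lower bound is a worst-case statement, and its constants are very small. It does not predict the leakage on the datasets or at the hyper-parameters used in the experiments of [1], and it does not dispute the accuracy gains reported there.

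Three questions remain open. The two sides of Theorem 3 differ by a factor of order $\sqrt{\log\kappa}$. The example does not cover condition numbers close to $1$. Under client sampling we prove only the lower bound of Theorem 2(b).

## 7. Conclusion

We determined how far the privacy analysis of DP-FedSAM can be improved by publishing only the final model. In the well-conditioned setting of Theorem 3, composition gives the right order of noise until that noise reaches $\rho\sqrt{\eta KL/\log M}$. Noise of this order then suffices for any number of rounds. Local SAM steps can therefore remove almost all of the protection that a large number of clients gives to long runs of DP-FedAvg.

---

## Appendix A. Main Proof

### A.1 Preliminary Lemmas

We use five standard facts. In them, $\xi^t$ and $\zeta$ are independent standard Gaussian vectors.

* **(F1)** Let $b_t$ be a function of $\xi^0,\dots,\xi^{t-1}$ with $\|b_t\|\le a_t$, and let $u^2=\sum_t a_t^2/s^2$. The laws of $(s\xi^t+b_t)_t$ and $(s\xi^t)_t$ are $u$-close, by adaptive composition [20]. Their KL divergence is at most $u^2/2$, by the chain rule.
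* **(F2)** Laws that are $u$-close satisfy the $(u^2/2+u\sqrt{2\log(1/\delta)},\delta)$-DP inequality [20].
* **(F3)** $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ (Bretagnolle–Huber [21]).
* **(F4)** If $Z$ is 1-Lipschitz and $\Pr(Z(\zeta)\ge x)\ge\alpha$, then $\Pr(Z(\zeta)>x-u)\ge G_u(\alpha)$ for $u>0$ (Gaussian isoperimetry [22]).
* **(F5)** In $\mathbb R^d$, $\Pr(\max_{i\le B}\|\sum_{t<i}\xi^t\|>x)\le2^{1+d/2}e^{-x^2/(4B)}$. This follows from Lévy's inequality [22] and $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$.

We regard $\mathbb C^n$ as a real Euclidean space. Derivatives are measured in operator norm.

**Lemma 2** (A long curve). For each even $N\ge4$ there are $n=O(\log N)$, a real unit vector $p\in\mathbb C^n$, and a diagonal unitary group $U_\theta=e^{\theta\Omega}$ with $\|\Omega\|\le3$ and period $\Theta\ge N$, such that:

(i) The curve $p_\theta=U_\theta p$ has unit speed, and $\|p_\theta-p\|\ge\frac15\min(1,|\theta|)$ for $|\theta|\le\Theta/2$.

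(ii) Each $x$ at distance less than $r_0=1/200$ from the curve has a unique nearest point $p_{\vartheta(x)}$. On this tube, $\vartheta$ is smooth modulo $\Theta$, and its derivatives of orders $1$ to $3$ are bounded by an absolute constant.

*Proof.* Let $k=\lceil33\log(13N)\rceil$. Draw $\phi_1,\dots,\phi_k$ independently and uniformly from $\{1/N,2/N,\dots,1\}$. For $2\pi\le\theta\le\pi N$,
$$|\mathbb E\cos\phi_j\theta|\le\frac1{N\sin(\theta/2N)}\le\frac\pi\theta\le\frac12 .$$
By Hoeffding's inequality, $\frac1k\sum_j\cos\phi_j\theta$ exceeds $\frac34$ with probability at most $e^{-k/32}$. This average is 1-Lipschitz in $\theta$, and the interval has a $\frac18$-net of at most $13N$ points. So for some choice of the $\phi_j$ the average is at most $\frac78$ on the whole interval.

Take the frequencies $(\frac12,\phi_1,\dots,\phi_k)$ and the vector $p=(2^{-1/2},(2k)^{-1/2},\dots,(2k)^{-1/2})$. For $|\theta|\le\pi N$,
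$$\|p_\theta-p\|^2=\Big(1-\cos\frac\theta2\Big)+\Big(1-\frac1k\sum_j\cos\phi_j\theta\Big)\ge\min\Big(\frac{\theta^2}{2\pi^2},\frac18\Big).$$
The period is $2\pi N$, and the speed is a constant in $[8^{-1/2},1]$. Rescaling $\theta$ to arclength proves (i) and the bounds on $\Omega$ and $\Theta$.

Nearest points maximize $\langle x,p_\theta\rangle$. By (i), two nearest points have parameters within $10r_0$ of each other. Between them $\|x-p_\theta\|\le11r_0$, so
$$\langle x,p_\theta''\rangle=-1+\langle x-p_\theta,p''_\theta\rangle\le-\tfrac12 .$$
Strict concavity gives uniqueness. The implicit function theorem applied to $\langle x,p'_\theta\rangle=0$ gives $\nabla\vartheta=-p'_\vartheta/\langle x,p''_\vartheta\rangle$. Differentiating this formula and using $\|p_\theta^{(j)}\|\le3^j$ proves (ii). ∎

Uniqueness also gives $\vartheta(U_\theta x)=\vartheta(x)+\theta$ and $\vartheta(\bar x)=-\vartheta(x)$. We write $\tau=p_0'=\nabla\vartheta(p)$.

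### A.2 Proof of Sensitivity Analysis

*Proof of Lemma 1.* A SAM step differs from a gradient step by at most $\eta L\rho$, and a gradient step is $(1-\eta L/\kappa)$-Lipschitz. Iterating and using $(1-\eta L/\kappa)^K\le1-h/(2\kappa)$ gives the first bound.

For the second, let $x$ be the difference of two iterates and $g$ the difference of their SAM gradients. The difference of the perturbed points is within $2\rho$ of $x$. Co-coercivity therefore gives $\langle g,x\rangle\ge\|g\|^2/L-2\rho\|g\|$. Since $\eta L\le1$,
$$\|x-\eta g\|^2\le\|x\|^2-\frac\eta L\|g\|^2+4\eta\rho\|g\|\le\|x\|^2+4\eta L\rho^2 .$$
Sum over the $K$ steps. ∎

### A.3 Proof of the Privacy Upper Bound

*Proof of Theorem 1(a).* By Assumption 2, one round is the Markov kernel
$$\mathsf P:\ w\mapsto\Pi_{\mathcal W}(\bar\Lambda(w)+s\xi),\qquad \bar\Lambda=\frac1M\sum_i\Lambda_{f_i}.$$
The map $\bar\Lambda$ obeys Lemma 1. Two points of $\mathcal W$ at distance $D$ therefore satisfy $D\le(1-\frac h{2\kappa})D+2h\rho+2C$. Hence $\operatorname{diam}\mathcal W\le4\kappa\rho(1+\Gamma)$.

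Run two copies of $\mathsf P$ with the same noise from any two points of $\mathcal W$. By the first bound of Lemma 1, after $J_0=\lceil\frac{2\kappa}h\log(4+4\Gamma)\rceil$ rounds they are within $5\kappa\rho$.

Put $D_j=\rho(\sqrt{1+hj}-1)$ and $J_1=\lceil35\kappa^2/h\rceil$. Then $D_{J_1}\ge5\kappa\rho$ and $1+hJ_1\le(7\kappa)^2$. If the copies are within $D_j$ for some $j\ge1$, Lemma 1 puts their images under $\bar\Lambda$ within
$$D_j+2h\rho\min\Big(1,\frac\rho{D_j}\Big)\le D_j+\frac{4h\rho}{\sqrt{1+hj}}\le D_{j-1}+\frac{5h\rho}{\sqrt{1+hj}} .$$
Shift the noise of the second copy toward the first by at most $5h\rho/\sqrt{1+hj}$, so that the distance becomes at most $D_{j-1}$. After $J_1$ such rounds the copies coincide.

By (F1) and data processing, the KL divergence between the two unshifted laws at time $J_0+J_1$ is at most
$$\sum_{j=1}^{J_1}\frac{25h^2\rho^2}{2s^2(1+hj)}\le\frac{25E}2\log(1+hJ_1)\le25E\log(7\kappa).$$
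By (F3), $\mathsf P^{J_0+J_1}$ contracts total variation by the factor $1-\frac12(7\kappa)^{-25E}$. So $\mathsf P^{T_\beta}$ brings any two laws on $\mathcal W$ within total variation $\beta$.

For $T\le T_\beta$ the claim is composition. For $T>T_\beta$, let $\mathsf P'$ be the kernel of the adjacent federation and $\mu'$ its law at time $T-T_\beta$. The law of $w^T$ is within $\beta$ of $\mu'\mathsf P^{T_\beta}$. By composition, $\mu'\mathsf P^{T_\beta}$ is $2\sqrt{T_\beta}/\sigma$-close to $\mu'\mathsf P'^{\,T_\beta}$, which is the adjacent law at time $T$. ∎

*Proof of Theorem 1(b).* Let $J=\lceil2\kappa/h\rceil$. For $T\le J$ use composition. Otherwise run both federations with the same noise. Their distance satisfies $D_{t+1}\le(1-\frac h{2\kappa})D_t+2C/M$, so it is at most $2JC/M$. In each of the last $J$ rounds, a shift of norm at most $4C/M$ lowers this bound by $2C/M$. The runs then end at the same point, and (F1) gives the claim. ∎

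### A.4 Proof of the Privacy Lower Bound

We prove Theorem 2 in six steps. We first choose an absolute constant $a$, then a small $\varsigma=\varsigma(\gamma)$, and finally $c\le\varsigma^4/2$. Constants in $O(\cdot)$ depend at most on $\gamma$. In particular they do not depend on $\varsigma,d,K,T$ or $M$. Put
$$L_0=\tfrac27L,\quad \lambda=\eta KL_0=\tfrac27h,\quad r=\varsigma^2\rho,\quad \nu=s/r,\quad \omega=w/r,\quad \mathbb B=\{\|w\|\le2r\}.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

**Step 1: the intended motion.** Take the curve of Lemma 2 with $N=2\lceil hT\rceil+4$. For $X=(x,z)\in\mathcal X=\mathbb C^n\times\mathbb R$ with $x$ in the tube, let $\vartheta=\vartheta(x)$ and define
$$F(X)=\chi\Big(\frac{4(\|x-p_\vartheta\|^2+z^2)}{r_0^2}\Big)\,\big(x-p_\vartheta-zp'_\vartheta,\ \gamma z\big).$$
Set $F=0$ elsewhere. Then $F$ is smooth, and its $C^3$ norm is bounded by an absolute constant. It commutes with $U_\theta$, acting on $x$, and with the reflection $\mathsf J(x,z)=(\bar x,-z)$.

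The model space is $\mathcal X\times\mathcal X\times\mathbb R$, with points $\omega=(X,Y,v)$. Thus $d=4n+3=O(\log(2+hT))$. Let $U_\theta$ and $\mathsf J$ act on both $X$ and $Y$ and fix $v$. The symbols $x,z,\tau,e_z,\vartheta$ always refer to the block $X$. Let $\mathbf p=((p,0),0,0)$ and $w^0=r\mathbf p$.

**Step 2: the background clients.** Define $A_0\omega=(X,3Y,v)$, $A_1\omega=(Y,X,0)$, $A_\pm=A_0\pm A_1$ and $P\omega=(X,Y,0)$. Let
$$\psi_\pm(\omega)=\tfrac12\langle\omega,A_\pm\omega\rangle\mp2\chi(a\log\|\omega\|)\langle X,Y\rangle+a\chi\big(\tfrac{\|\omega\|}3\big)\Big[\pm\langle Y,F(X)\rangle-\tfrac12\|P\omega\|^2\Big],$$
$$f_\pm(w)=L_0\big[\pm a\rho\langle e_v,w\rangle+r^2\psi_\pm(w/r)\big].$$
The cutoff $\chi(a\log\|\omega\|)$ is taken to be $1$ at the origin.

**Lemma 3.** For a small absolute constant $a\in(0,\frac12]$, the losses $f_\pm$ are $L$-smooth and $L/6$-strongly convex. On $\|\omega\|\le2$ write $\Delta_{f_\pm}(r\omega)=-\lambda rV_\pm(\omega)$. Then $\|\Delta_{f_\pm}\|\le C$ there, and $V_\pm$ commute with $U_\theta$ and $\mathsf J$. Whenever $|\pi_\pm-\frac12|\le\varsigma^4$,
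$$\pi_+V_++\pi_-V_-=V_0+O(\varsigma^2)\ \text{ in }C^1,\qquad V_0(\omega)=\Big(F(X),\ \tfrac8aY+DF(X)^{\!\top}Y,\ v\Big). \tag{3}$$

*Proof.* The gradient and Hessian of $\chi(a\log\|\omega\|)$ are $O(a/\|\omega\|)$ and $O(a/\|\omega\|^2)$. The last term of $\psi_\pm$ has Hessian $O(a)$. So $\nabla^2\psi_\pm$ is everywhere within $O(a)$ of a convex combination of $A_+$ and $A_-$, with absolute constants. These matrices have spectrum in $[2-\sqrt2,2+\sqrt2]\subset(\frac7{12},\frac72)$. For small $a$ this proves the first claim, and we fix such an $a$. The losses are invariant under $U_\theta$ and $\mathsf J$, so their updates commute with these maps.

For $\|\omega\|\le3$, the gradient $\nabla f_\pm(r\omega)$ is a positive multiple of $\pm e_v+\frac{\varsigma^2}a\nabla\psi_\pm$. Its normalization is therefore
$$N_\pm=\pm e_v+\frac{\varsigma^2}aP\nabla\psi_\pm+O(\varsigma^4)\quad\text{in }C^2 .$$
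The rescaled perturbed point is $\omega+\varsigma^{-2}N_\pm$. For small $\varsigma$ both cutoffs vanish near it, so $\nabla\psi_\pm$ is the linear map $A_\pm$ there. Hence the SAM gradient equals $L_0r\,g_\pm(\omega)$, where
$$g_\pm=\pm(1+a)\varsigma^{-2}e_v+A_\pm\big(\omega+a^{-1}P\nabla\psi_\pm\big)+O(\varsigma^2)\quad\text{in }C^2 .$$

On $\|\omega\|\le3$ both cutoffs equal $1$, so
$$\omega+a^{-1}P\nabla\psi_\pm=ve_v+a^{-1}A_\mp P\omega\pm\big(DF(X)^{\!\top}Y,\ F(X),\ 0\big).$$
Moreover $\frac12(A_+A_-+A_-A_+)P\omega=(0,8Y,0)$. It follows that $\frac12(g_++g_-)=V_0+O(\varsigma^2)$.

The local iterates are $\omega_{k+1}=\omega_k-\frac\lambda Kg_\pm(\omega_k)$, and $V_\pm=\frac1K\sum_{k<K}g_\pm(\omega_k)$. We have $\lambda\le\varsigma^4$, $g_\pm=O(\varsigma^{-2})$, and $Dg_\pm,D^2g_\pm=O(1)$. Thus $\omega_k=\omega+O(\varsigma^2)$ and $\partial\omega_k/\partial\omega=I+O(\varsigma^4)$. This gives $V_\pm=g_\pm+O(\varsigma^2)$ in $C^1$, and (3) follows. Finally, $\|\Delta_{f_\pm}\|\le\lambda\rho(1+a+O(\varsigma^2))\le h\rho\le C$. ∎

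Split the first $M-1$ clients as evenly as possible between $f_+$ and $f_-$. Each type then makes up a fraction within $1/M\le c$ of $\frac12$.

**Step 3: the target client.** Let $\lambda'=1-(1-\lambda/K)^K\le\lambda$, and define $R$ by $\lambda'(R+2r+\rho)=C$. Since $C\ge h\rho=\frac72\lambda\rho$, we have $R\ge2\rho$. In $\mathcal D_b$, for $b=\pm1$, the last client has the loss $\frac{L_0}2\|w-bRe_z\|^2$.

Start at a point of $\mathbb B$, at distance $D\in[R-2r,R+2r]$ from $bRe_z$. Each SAM step moves straight toward $bRe_z$ and multiplies the quantity "distance plus $\rho$" by $1-\lambda/K$. There is no overshoot, because $D\ge\rho$ and $\lambda'<\frac12$. So the update has norm $\lambda'(D+\rho)\le C$, and it equals
$$C\big(be_z+O(\varsigma^2)\big). \tag{4}$$
Both federations therefore satisfy the stated assumptions.

**Step 4: a deterministic estimate.** Fix fields $V^t=\pi^t_+V_++\pi^t_-V_-$ for $0\le t<T$, with $|\pi^t_\pm-\frac12|\le\varsigma^4$. Cut the rounds into $J\le hT+1$ consecutive blocks of length $B=\lceil2/(\gamma\lambda)\rceil$. The last block may be shorter. Note that $\lambda B\le3/\gamma$.

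Let $\mathcal K$ be the convex set of input sequences $e=(e_t)_{t<T}$ whose sums over initial segments of each block have norm at most $\varsigma^2$. Near $\mathbf p$, take the branch of $\vartheta$ with $\vartheta(\mathbf p)=0$, and put
$$\mathsf R(y)=U_{-\vartheta(y)}y,\qquad \Psi(y)=\vartheta(y)+z(y)/\gamma,\qquad \ell=\nabla\Psi(\mathbf p)=\tau+e_z/\gamma .$$
Starting from $y^0_0=\mathbf p$, define
$$y^j_{i+1}=y^j_i-\lambda V^{jB+i}(y^j_i)+e_{jB+i},\qquad y_0^{j+1}=\mathsf R(y^j_{\rm end}),\qquad S(e)=\sum_j\big[\Psi(y^j_{\rm end})-\Psi(y^j_0)\big]. \tag{5}$$

**Lemma 4.** For $e\in\mathcal K$, all points in (5) lie within $\varsigma$ of $\mathbf p$. Moreover $S(\mathsf Je)=-S(e)$, and
$$\nabla_{e_t}S=\ell+O(\varsigma)\quad\text{for every }t<T .$$

*Proof.* We have $V_0(\mathbf p)=0$. The matrix $H=DV_0(\mathbf p)$ is block diagonal with respect to an orthogonal decomposition:

* On $\mathrm{span}(\tau,e_z)$, $H\tau=0$ and $He_z=\gamma e_z-\tau$.
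* On the other directions of $X$, and on $e_v$, $H$ is the identity.
* On $Y$, $H=\frac8aI+DF(p,0)^\top$, whose symmetric part is at least $I$.

In particular $e^{-tH}e_z=e^{-\gamma t}e_z+\gamma^{-1}(1-e^{-\gamma t})\tau$. Let $Q=I-\tau\tau^\top=D\mathsf R(\mathbf p)$. For $t\ge0$ we obtain
$$\ell^\top e^{-tH}=\ell^\top,\qquad \|e^{-tH}\|=O(1),\qquad\|Qe^{-tH}\|\le e^{-\gamma t}. \tag{6}$$
By (3), $V^t(\mathbf p)=O(\varsigma^2)$. Within distance $\varsigma$ of $\mathbf p$ we also have $DV^t=H+O(\varsigma)$, $D\mathsf R=Q+O(\varsigma)$ and $\nabla\Psi=\ell+O(\varsigma)$.

Consider one block, started at any $y_0$ with $\|y_0-\mathbf p\|\le\varsigma^{3/2}$. As long as the iterates remain within $\varsigma$ of $\mathbf p$,
$$\|y_i-\mathbf p\|\le\|y_0-\mathbf p\|+\varsigma^2+O(\lambda)\sum_{k<i}\big(\varsigma^2+\|y_k-\mathbf p\|\big).$$
Since $\lambda B=O(1)$, Grönwall's inequality gives $\|y_i-\mathbf p\|=O(\|y_0-\mathbf p\|+\varsigma^2)<\varsigma$ throughout the block. Each step has Jacobian $e^{-\lambda H}+O(\lambda\varsigma)$. Hence, for $i\le i'$ in the block,
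$$\partial y_{i'}/\partial y_i=e^{-\lambda(i'-i)H}+O(\varsigma). \tag{7}$$

For a full block, (6) and (7) show that the map $y_0\mapsto\mathsf R(y_B)$ has Jacobian of norm at most $e^{-2}+O(\varsigma)\le\frac12$. It moves $\mathbf p$ by $O(\varsigma^2)$. So it maps the ball of radius $\varsigma^{3/2}$ about $\mathbf p$ into itself. The first claim follows by induction over blocks.

By (6) and (7), the $j$-th summand of $S$ has gradient $\ell+O(\varsigma)$ in each input of its own block. Its gradient in $y^j_0$ is $\ell-\ell+O(\varsigma)=O(\varsigma)$. For $k\ge1$, the derivative of $y_0^{j+k}$ with respect to an input of block $j$ is $O(2^{-k})$. The chain rule now gives
$$\nabla_{e_t}S=\ell+O(\varsigma)+\sum_{k\ge1}O(\varsigma2^{-k})=\ell+O(\varsigma).$$

Finally, $\mathsf J$ fixes $\mathbf p$, commutes with $V^t$ and $\mathsf R$, and changes the sign of $\Psi$. So $S(\mathsf Je)=-S(e)$. ∎

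**Step 5: the actual run.** Condition on the sampled sets. Let $\pi^t_\pm$ be the fractions of the two background types in $\mathcal I_t$, and assume that $|\pi^t_\pm-\frac12|\le\varsigma^4$ for all $t$. This always holds when $q=1$. Let $\iota_t\in\{0,1\}$ indicate whether the target is sampled, and let $n_T=\sum_t\iota_t$.

Let $\hat\theta(\omega)\in(-\Theta/2,\Theta/2]$ represent $\vartheta(x)$ on the tube, and set $\hat\theta=0$ off it. For $t$ in block $j$, put $\theta_j=\hat\theta(\omega^{jB})$ and $\zeta^t=U_{-\theta_j}\xi^t$. The rotation depends only on the past, so the $\zeta^t$ are independent standard Gaussians under either federation.

Let $\mathcal G$ be the event $\nu\zeta\in\frac12\mathcal K$. We have $\varsigma^4/(16\nu^2B)\ge c_1E$ with $c_1=\gamma\varsigma^8/168$. By (F5) and (2), for small enough $c$,
$$\Pr(\mathcal G^c)\le J\,2^{1+d/2}e^{-c_1E}\le(2+hT)^{O(1)}e^{-c_1E}\le e^{-cE}=\beta. \tag{8}$$
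Since $\Gamma\le cm$, the target's total rescaled contribution to one block is at most
$$\frac{BC}{mr}\le\frac{21\,\Gamma}{2\gamma\varsigma^2m}\le\frac{\varsigma^2}2. \tag{9}$$

On $\mathcal G$ we claim that $U_{-\theta_j}\omega^{jB+i}=y^j_i$, where (5) is driven by inputs
$$e_t=\nu\zeta^t+\iota_t\frac\nu\sigma\big(be_z+O(\varsigma^2)\big),\qquad e\in\mathcal K. \tag{10}$$
The proof is by induction on $t$. While the model is in $\mathbb B$, clipping is inactive. Then (1), equivariance, (4) and the identities $U_\theta e_z=e_z$ and $C/(mr)=\nu/\sigma$ give the recursion with the input (10). By (9), the inputs so far, padded with zeros, lie in $\mathcal K$. Lemma 4 places the next point in $\mathbb B$, so the projection is inactive too. At the end of a block the frame changes by exactly the map $\mathsf R$.

Each block changes the phase by $O(\varsigma)\le1$, and $J<\Theta/2$. So the phase never wraps around, and the sum in (5) telescopes:
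$$S(e)=\hat\theta(\omega^T)+z(\omega^T)/\gamma=\hat S .$$
This is the statistic of Algorithm 1. It is a function of $w^T$ alone.

Put $\Sigma=\nu\sqrt T(1+\gamma^2)/\gamma$. Since $\|\ell\|=\sqrt{1+\gamma^2}/\gamma$, Lemma 4 shows that for small $\varsigma$ the map $\zeta\mapsto S(\nu\zeta)/\Sigma$ is 1-Lipschitz on the convex set $\mathcal K/\nu$. Extend it to a 1-Lipschitz function $Z$ on the whole space. Replacing $Z$ by $(Z-Z\circ\mathsf J)/2$ makes it odd under $\mathsf J$ without changing it on $\mathcal K/\nu$. The function $Z$ does not depend on $b$.

Integrate the gradient in Lemma 4 along the segment from $\nu\zeta$ to $e$. For small $\varsigma$, this gives on $\mathcal G$
$$b\Big(\frac{\hat S}\Sigma-Z(\zeta)\Big)\ge\frac{n_T\,\nu}{\sigma\Sigma}\cdot\frac{1-\gamma^2}\gamma\ge\Big(1-\frac\gamma2\Big)\frac{n_T}{\sigma\sqrt T}. \tag{11}$$

**Step 6: the three claims.**

*Part (a).* Here $n_T=T$. Put $u=(1-\gamma)\sqrt T/\sigma$. Choose $x_\alpha$ with $\Pr(Z>x_\alpha)\le\alpha\le\Pr(Z\ge x_\alpha)$, and let $O=\{\hat S/\Sigma>x_\alpha-u\}$.

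Under $\mathcal D_-$, by (11), the events $O$ and $\mathcal G$ together imply $Z>x_\alpha$. Hence $\Pr_-(O)\le\alpha+\beta$. Under $\mathcal D_+$, the events $Z>x_\alpha-2u$ and $\mathcal G$ together imply $O$. By (F4), $\Pr_+(O)\ge G_{2u}(\alpha)-\beta$.

If the target sends zero, then $\hat S/\Sigma=Z$ on $\mathcal G$. The event $\{\hat S/\Sigma>x_\alpha\}$ gives the same bounds with $G_u$ in place of $G_{2u}$.

*Part (b).* Hoeffding's inequality for sampling without replacement [23] shows that the assumption of Step 5 fails with probability at most $4Te^{-m\varsigma^8/2}$. Chernoff's bound gives $\Pr(n_T<(1-\frac\gamma2)qT)\le e^{-\gamma^2qT/8}$.

Outside these events, the right side of (11) is at least $u=(1-\gamma)q\sqrt T/\sigma$. For every fixed sequence of sampled sets, the law of $Z$ is symmetric about $0$. So (F4) gives $\Pr(Z\le-u)=\Pr(Z\ge u)\le\Phi(-u)$. For small $c$, the test that outputs the sign of $\hat S$ has the stated error.

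*Part (c).* Now let the clients take plain gradient steps on the same losses. Gradient norms do not increase along such steps, so on $\mathbb B$ a background update has norm at most $\lambda\rho(a+O(\varsigma^2))\le C$. The target's update has norm at most $\lambda'(R+2r)\le C$. Theorem 1(b) therefore applies to the run projected onto $\mathbb B$. It remains to show that the run without projection or clipping stays in $\mathbb B$ with probability at least $1-\beta$, since all these runs then agree.

In rescaled coordinates, the mean map $\bar\Lambda$ is a $(1-h/12)$-contraction, and $\mathrm{Id}-\bar\Lambda$ is $h$-Lipschitz. Since $\nabla\psi_\pm(0)=0$, we have $\Delta_{f_\pm}(0)=\mp\lambda a\rho e_v+O(h^2\rho)$. Together with (9) and $h,1/M\le\varsigma^4$, this gives $\bar\Lambda(0)=O(\lambda\varsigma^2)$.

On the event $\nu\xi\in\frac12\mathcal K$, Grönwall's inequality keeps each block within $O(\varsigma^2)$ of the noiseless trajectory from the same start. Thus
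$$\|\omega^{jB+i}\|\le(1-h/12)^i\|\omega^{jB}\|+O(\varsigma^2).$$
Because $(1-h/12)^B\le e^{-2}$, induction gives $\|\omega^{jB}\|\le1$ and $\|\omega^t\|\le2$ throughout. By the estimate (8), this event has probability at least $1-\beta$. ∎

### A.5 Proof of Noise Analysis

For $q=1$ the definitions give $\sigma^2=M^2/(\Gamma^2hE)$.

*Proof of Theorem 3(a).* The hypothesis says that $E\le\log M/(64\log7\kappa)$, so $(7\kappa)^{25E}\le M^{2/5}$. Take $\beta=M^{-10}/2$. Then $T_\beta=O_\kappa(h^{-1}M^{2/5}\log^2M)$. Since $\Gamma^2\le M$, the parameter in Theorem 1(a) satisfies
$$u^2\le4T_\beta\,\Gamma^2hE/M^2=O_\kappa(M^{-3/5}\log^3M).$$
By (F2), the final model is $(O_\kappa(M^{-3/10}\log^2M),2\beta)$-DP. This proves the claim for large $M$. ∎

*Proof of Theorem 3(b).* Let $c$ be the constant of Theorem 2 for $\gamma=\frac14$, and put $c_0=\min(c,\frac14)$. Then $E\ge c_0^{-2}\log M$, so $e^{cE}\ge M^2$. Take $T=\lceil8\sigma^2\log M\rceil$. We have
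$$hT\le1+8c_0^2M^2\le M^2,$$
so (2) holds for large $M$.

Apply Theorem 2(a) with $\mathcal W=\mathbb B$ and $\alpha=\Phi(-\frac34\sqrt T/\sigma)\le M^{-2}$. Since $G_{3\sqrt T/(2\sigma)}(\alpha)=1-\alpha$, both errors are at most $2M^{-2}\le1/M$. An $(\epsilon,\frac12)$-DP guarantee would then require $1-1/M\le e^\epsilon/M+\frac12$. ∎

*Proof of Corollary 1.* Sufficiency follows from composition with (F2), and from Theorem 3(a).

For necessity, choose $A=A(\epsilon,\delta)$ so that $2(1+e^\epsilon)\Phi(-\frac34\sqrt A)<1-\delta$. Suppose that $s\le C\sqrt T/(M\sqrt A)$ and $s\le c_0\rho\sqrt{h/\log M}$. The first inequality gives $t:=\lceil A\sigma^2\rceil\le T$. For large $M$ we have $A\le8\log M$, so the preceding proof applies at horizon $t$. It gives a test with both errors at most $\Phi(-\frac34\sqrt A)+M^{-2}$. For large $M$ this contradicts $(\epsilon,\delta)$-DP of $w^t$. ∎
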